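# The Gradient Cost of Variable Selection: a Fourth-Root PDMP Sampler and a Lower Bound for All Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible jump PDMP samplers use gradients to explore posteriors under Dirac spike-and-slab priors. We ask how many gradient evaluations this task needs, and whether the fourth-root scaling of Hamiltonian Monte Carlo survives model choice. Suppose the potential has bounded Hessian and the posterior satisfies a trans-dimensional Poincaré inequality with constant $t_*$. We give a sampler that, from a warm start, reaches total variation error $\varepsilon$ with $(1+t_*)s^{1/4}$ gradient evaluations, up to factors logarithmic in $1/\varepsilon$ and the other parameters. Here $s$ bounds the model size with high probability and also bounds the total rate at which variables re-enter the model. The number $d$ of candidate variables can always be used. For well-conditioned posteriors on which the Gibbs sampler relaxes within two sweeps, the bound becomes $d^{1/4}/\kappa$, where $\kappa\le 1/10$ is the re-entry rate of a variable. On the same class we prove that every algorithm needs $\min(1/\kappa,\sqrt d)$ evaluations, up to logarithms, to reach error $1/d$. This holds with a warm start and with derivatives of all orders, and the hard posteriors are exponentially close to product measures.

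## 1 Introduction

Chevallier, Fearnhead and Sutton (2020) showed how samplers based on piecewise deterministic Markov processes (PDMPs) can perform variable selection. A variable leaves the model when its coefficient reaches zero, and returns at a rate set by the prior. Related constructions are given by Bierkens et al. (2023) and Shiba et al. (2026). The first of these papers ends by asking whether such moves can be combined with Hamiltonian Monte Carlo (HMC).

The attraction of HMC is its scaling. On smooth product targets in dimension $d$ it needs order $d^{1/4}$ gradient evaluations per effective sample (Beskos et al., 2013), whereas standard PDMP samplers face a barrier at $\sqrt d$ (Chevallier, 2026). One can apply HMC to variable selection by spreading each point mass over a latent region (Chin and Nishimura, 2025; Tran and Kleppe, 2025). However, the latent density has kinks, and kinks destroy the accuracy of the leapfrog integrator on which the $d^{1/4}$ scaling rests (Dinh et al., 2024).

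Much more is now known about smooth targets. Chen et al. (2026) obtain $d^{1/4}$ from a warm start for smooth strongly log-concave densities, with polylogarithmic dependence on the accuracy. Subpolynomial dependence on both dimension and accuracy is also possible (Guo et al., 2026). For a smooth potential plus a convex non-smooth term, Liu and Chewi (2026) obtain $\sqrt d$. None of these results covers point masses. Guarantees for spike-and-slab posteriors, such as those of Kumar et al. (2026), exploit the form of the linear model.

We answer the question in two parts. First, fourth-root scaling can be achieved for general likelihoods. Theorem 2 assumes a bounded Hessian, a Poincaré inequality and a warm start, but neither convexity nor third derivatives. Second, the bound carries a factor that reflects how long an excluded variable waits to return, and no algorithm can remove this factor until it reaches $\sqrt d$ (Theorem 3). So for small prior inclusion probabilities, variable selection can require polynomially many gradients even when every individual model is easy and the inclusion indicators are essentially independent.

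Our sampler builds on the proximal bouncy particle sampler of Chen et al. (2026). From it we take the reflection of an auxiliary variable, the random reference gradient, the harmonic half-turn and the capped event rate. We add a change of coordinates that absorbs the point masses exactly. The main new step in the analysis controls the unbounded negative curvature at the boundaries between models.

Section 2 sets out the problem, Section 3 gives the sampler, and Section 4 gives upper and lower bounds on a common class of posteriors. The appendix contains the proofs.

## 2 PDMP Samplers and the Cost of Model Choice

### 2.1 Variable Selection

Give the coefficients $x_1,\dots,x_d$ independent priors $w_ig_i(x_i)\,dx_i+(1-w_i)\delta_0(dx_i)$. The posterior is

$$
\Pi(dx)\propto e^{-U(x)}\prod_{i=1}^d\{dx_i+\kappa_i^{-1}\delta_0(dx_i)\},\qquad \kappa_i=\frac{w_ig_i(0)}{1-w_i},
\tag{1}
$$

where $-U$ is the log-likelihood plus $\sum_i\log g_i(x_i)$. Write $\gamma(x)=\{i:x_i\ne0\}$ for the model and $\kappa=\min_i\kappa_i>0$. The reversible jump ZigZag sampler, with removal probability one, re-introduces variable $i$ at rate $\kappa_i$.

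Throughout we assume that $\Pi$ is a probability measure and

$$
U\in C^2(\mathbb R^d),\qquad \|\nabla^2U(x)\|_{\rm op}\le1\quad\text{for all }x.
\tag{2}
$$

A general bound $L$ is reduced to (2) by rescaling $x$, which replaces $\kappa_i$ by $\kappa_i/\sqrt L$. With Gaussian slabs this covers logistic regression, and also robust regression with normal mixture errors.

### 2.2 Measuring Cost

We count evaluations of $\nabla U$. A starting distribution is *$M$-warm* if its density with respect to $\Pi$ is at most $M$.

Any bound must account for bottlenecks in the posterior. Let $f$ be bounded, and Lipschitz on each of the $3^d$ sets where the signs of the coordinates are fixed. Define

$$
\mathcal D(f)=\int\sum_{i\in\gamma(x)}(\partial_if)^2\,d\Pi+\sum_{i=1}^d\frac{\kappa_i}2\int_{\{x_i=0\}}\sum_\pm\{f(x^{i\pm})-f(x)\}^2\,d\Pi,
$$

where $f(x^{i\pm})$ is the limit as $x_i\to0\pm$. The first term measures movement within models. The second measures movement between them, weighted by the re-entry rates. Let $t_*$ be the smallest constant for which $\operatorname{Var}_\Pi f\le t_*\mathcal D(f)$ for all such $f$. Section 4 bounds $t_*$ using the relaxation time of the Gibbs sampler.

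## 3 A Half-Turn Sampler for Variable Selection

Choose $b_i>0$ so that $\int_{-b_i}^{b_i}e^{(b_i^2-t^2)/2}dt=1/\kappa_i$, and set

$$
T_i(t)=\operatorname{sign}(t)(|t|-b_i)_+,\qquad \psi_i(t)=-\tfrac12(b_i^2-t^2)_+ .
$$

Let $T$ act coordinatewise, and let $\mu\propto e^{-\Phi}$ with $\Phi(y)=U(Ty)+\sum_i\psi_i(y_i)$. If $y\sim\mu$ then $Ty\sim\Pi$. This is the latent interval of Chin and Nishimura (2025), with a Gaussian profile as in Shin and Liu (2022). Given $x=Ty$, the $y_i$ with $x_i=0$ are independent standard normals conditioned to $(-b_i,b_i)$. We initialise $y$ from $x$ in this way.

Fix $h\in(0,1)$ and $G,\tau>0$. As in Lee et al. (2021), add a variable $z\mid y\sim N(y,h^2I)$. Write $\nu$ for the joint law and $\nu_z$ for the law of $y$ given $z$. For $g\in\mathbb R^d$, define the product measure

$$
\rho_{z,g}(dy)\propto\exp\Big\{-\frac{|y-z|^2}{2h^2}-g\cdot Ty-\sum_i\psi_i(y_i)\Big\}dy .
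$$

Let $S=S_{z,g}$ be the coordinatewise increasing map that takes $N(0,I)$ to $\rho_{z,g}$. Each factor has three Gaussian pieces, so computing $S$ or $S^{-1}$ takes $O(d)$ evaluations of the normal distribution and quantile functions. Under $\nu_z$, the variable $\zeta=S^{-1}y$ has density proportional to $e^{-W}$ with respect to $N(0,I)$, where

$$
W(\zeta)=U(TS\zeta)-g\cdot TS\zeta,\qquad
\partial_iW=S_i'\,T_i'\,\{\partial_iU(TS\zeta)-g_i\}.
$$

A *turn* of angle $\theta$ updates $y$ with $z$ fixed. Below, clip denotes projection onto $[-G,G]^d$.

1. Set $g^0=\operatorname{clip}\nabla U(Tz)$. Draw $\tilde y\sim\rho_{z,g^0}$ and set $g=\operatorname{clip}\nabla U(T\tilde y)$.
2. Set $\zeta_0=S_{z,g}^{-1}y$ and draw $\xi_0\sim N(0,I)$.
3. Run the Boomerang process (Bierkens et al., 2020) for time $\theta$. Its flow is $\dot\zeta=\xi$, $\dot\xi=-\zeta$. At rate $(\xi\cdot\nabla W)_+$, the velocity $\xi$ is reflected in the hyperplane orthogonal to $\nabla W$.
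4. Return $y=S_{z,g}\zeta_\theta$.

The coefficients $TS\zeta_t$ move continuously during a turn. Variables enter and leave through zero, and these model changes cost no gradient evaluations.

One *iteration* draws a fresh $z\sim N(y,h^2I)$ and then does one of the following, each with probability $1/2$.

- Make one turn of angle $\pi/2$.
- Draw a geometric number on $\{0,1,\dots\}$ with mean $1/\tau$. That many times, replace $z$ by $2y-z$ and make a turn of angle $\pi$.

When $\Phi$ is constant, a half-turn reflects $y$ through $z$. The alternating reflections then move $y$ along a straight line, so $z-y$ plays the role of the momentum in HMC.

### 3.1 Invariant distribution

Let $P$ be the transition kernel of $y$ over one iteration.

**Theorem 1.** *For every choice of $h$, $G$ and $\tau$, the kernel $P$ is reversible with respect to $\mu$. In particular $Ty$ has law $\Pi$ at stationarity.*

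### 3.2 Convergence and cost

The *capped* sampler replaces the event rate by $\min\{1,(\xi\cdot\nabla W)_+\}$. It is simulated by thinning a Poisson process of unit rate, so a turn uses at most $2+\pi$ gradients on average. Capping perturbs the invariant distribution, and the next result includes that error.

**Theorem 2.** *There are universal constants $c_0,A,C>0$ with the following property. Assume (2), let $1+t_*\le t_0<\infty$, $M\ge1$ and $\varepsilon\in(0,1/2)$, and set*

$$
G^2=A\log\{dMt_0(1+1/\kappa)/\varepsilon\}.
$$

*Let $s\in[G^4,d+G^4]$ satisfy*

$$
\Pi(|\gamma|>s)\le e^{-G^2},\qquad \sum_i\min(1,\kappa_i)\le s,
\tag{3}
$$

*and take $h^2=c_0/(G^2\sqrt s)$ and $\tau=G^2h$. From any $M$-warm start, after $N=\lceil t_0G^6\rceil$ iterations of the exact or the capped sampler, the law of $Ty$ is within $\varepsilon$ of $\Pi$ in total variation. This remains true if the capped sampler is limited to*

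$$
C\,t_0\,G^5\,s^{1/4}
$$

*gradient evaluations.*

The choice $s=d+G^4$ always satisfies (3).

The exponent has a simple explanation. The residual gradient $\nabla W$ has size about $h^2\sqrt s$, so a turn has few events when $h\approx s^{-1/4}$. Persistent motion then covers unit distance in about $1/h$ turns. The work lies in showing that the motion stays persistent when many coordinates cross model boundaries during each turn.

## 4 Weakly Dependent Posteriors

### 4.1 An Upper Bound

Let $t_{\rm Gibbs}$ be the smallest constant with $\operatorname{Var}_\Pi f\le t_{\rm Gibbs}\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})$ for all $f$. This is the relaxation time of the random-scan Gibbs sampler, measured in sweeps of $d$ exact conditional draws. It equals one for a product measure.

**Proposition 1.** *Assume (2), and that $\partial_i^2U\ge m>0$ for every $i$. Then, for a universal constant $C$,*

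$$
t_*\le C\,t_{\rm Gibbs}\Big(\frac1m+\frac1{\kappa\sqrt m}\Big).
$$

For $\kappa\le1/10$, let $\mathcal C(d,\kappa)$ be the class of posteriors (1) with

$$
\kappa_i=\kappa\ \text{ for all } i,\qquad 0.98\,I\preceq\nabla^2U\preceq I,\qquad t_{\rm Gibbs}\le2 .
$$

Theorem 2 and Proposition 1 show that on this class, from a $2$-warm start, error $1/d$ is reached with

$$
C\,\kappa^{-1}d^{1/4}\log^3(d/\kappa)
\tag{4}
$$

gradient evaluations. For fixed $\kappa$ this is the scaling of HMC.

### 4.2 A Lower Bound

The factor $1/\kappa$ in (4) is the mean time for which reversible jump ZigZag leaves a variable out. The Gibbs sampler has no such delay, so one might hope to remove the factor by jumping directly between spike and slab. The next theorem shows that this is impossible, up to logarithms, for $\kappa\ge d^{-1/2}$.

**Theorem 3.** *There are universal constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $0<\kappa\le1/10$. Consider a randomised algorithm that receives one starting point and evaluates $U$, with all of its derivatives that exist, at no more than $Q$ adaptively chosen points. Suppose that for every $\Pi\in\mathcal C(d,\kappa)$ and every $2$-warm start, its output is within $1/d$ of $\Pi$ in total variation. Then*

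$$
Q\ge c\,\frac{\min(1/\kappa,\sqrt d)}{\log^3d}.
$$

*This holds even if the algorithm need only succeed on posteriors with $U\in C^\infty$ that are within $e^{-\sqrt d}$ of a product measure in total variation.*

Conditional on any model, a member of $\mathcal C(d,\kappa)$ is log-concave with condition number below $1.03$. Such a distribution can be sampled from a warm start with $d^{o(1)}$ gradients (Guo et al., 2026). For $\kappa\le d^{-1/2}$, the choice between models raises the cost to at least $\sqrt d/\log^3d$.

The proof hides a set of variables whose Bayes factors are slightly raised. The gradient reveals whether a variable is in this set only when its coefficient lies in the valley between spike and slab. A smooth cut-off erases the information whenever a query places too many coefficients there.

## 5 Discussion

The scaling of HMC can be carried over to variable selection, but not uniformly in the prior inclusion probability. Several questions remain.

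First, we do not claim that the exponent $1/4$ is optimal. For $\kappa\ge d^{-1/2}$ our bounds on $\mathcal C(d,\kappa)$ differ by a factor $d^{1/4}$, up to logarithms, and for smaller $\kappa$ they differ by more.

Second, Theorem 2 needs a warm start and a global Hessian bound. When there are many more variables than observations, one would like to assume the Hessian bound only on sparse vectors. We have not tested the sampler numerically.

Third, counting gradients suits likelihoods for which one partial derivative costs about as much as a full gradient. In generalised linear models coordinate updates are much cheaper. The posteriors in Theorem 3 are not regression posteriors, and it would be useful to know which additional structure removes the lower bound.

## References

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J.-M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.

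Bierkens, J., Grazzi, S., Kamatani, K. and Roberts, G. (2020). The Boomerang sampler. *ICML*.

Bierkens, J., Grazzi, S., van der Meulen, F. and Schauer, M. (2023). Sticky PDMP samplers for sparse and local inference problems. *Statistics and Computing* 33.

Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Chevallier, A. (2026). Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it. arXiv:2606.19909.

Chevallier, A., Fearnhead, P. and Sutton, M. (2020). Reversible jump PDMP samplers for variable selection. arXiv:2010.11771.

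Chin, A. and Nishimura, A. (2025). Smoothing out sticking points. arXiv:2511.07340.

Dinh, V. C., Ho, L. S. T. and Nguyen, C. V. (2024). Hamiltonian Monte Carlo on ReLU neural networks is inefficient. arXiv:2410.22065.

Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Liu, L. and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

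Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.

Shiba, H., Hardcastle, L. and Kamatani, K. (2026). Sticky manifold piecewise deterministic Monte Carlo for Bayesian model averaging. arXiv:2611.17008.

Shin, M. and Liu, J. S. (2022). Neuronized priors for Bayesian sparse linear regression. *J. Amer. Statist. Assoc.* 117.

Tran, J. H. and Kleppe, T. S. (2025). Numerical generalized randomized Hamiltonian Monte Carlo for piecewise smooth target densities. arXiv:2504.18210.

# Supplementary Material

## A Proofs

Norms and inner products without subscripts are those of $L^2(\nu)$. Let $\mathsf Y=\mathbb E[\,\cdot\mid y]$ and $\mathsf Z=\mathbb E[\,\cdot\mid z]$, and let $K=\mathsf Y\mathsf Z$ act on functions of $y$. Let $R$ be the half-turn operator, and let $JF(y,z)=F(y,2y-z)$. Write $P=(P_1+P_2)/2$, where $P_1$ is the quarter-turn branch and

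$$
P_2f=\mathsf Y\hat f,\qquad \hat f=\sum_{k\ge0}\frac{\tau}{(1+\tau)^{k+1}}(JR)^kf .
$$

### A.1 Proof of Theorem 1

Fix $z$ and $g$. The quantity $|\zeta|^2+|\xi|^2$ is conserved and $\nabla W$ is locally bounded, so there are finitely many events. Along a path, $W$ is Lipschitz in time, with derivative $\dot W=\xi\cdot\nabla W$ almost everywhere.

Start from $y\sim\nu_z$. The initial state and the event times $t_1<\dots<t_k$ have joint density proportional to

$$
e^{-W(\zeta_0)-(|\zeta_0|^2+|\xi_0|^2)/2}\prod_j(\dot W(t_j-))_+\,\exp\Big\{-\int_0^\theta\dot W_+\,dt\Big\}.
$$

For fixed event times, the map $(\zeta_0,\xi_0)\mapsto(\zeta_\theta,-\xi_\theta)$ preserves Lebesgue measure, because it is composed of rotations and of reflections of $\xi$ at fixed $\zeta$. The reversed path has the same rates at its events, and has $\dot W_-$ in place of $\dot W_+$ in the integral. Since $\int(\dot W_+-\dot W_-)dt=W(\zeta_\theta)-W(\zeta_0)$, the two paths have equal density. So the Boomerang process is stationary, and the turn is reversible for $\nu_z$.

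Given $z$, the vector $g$ is independent of $y$, so averaging over $g$ preserves reversibility. Hence $R$ and $P_1$ are self-adjoint. The operator $J$ is a self-adjoint involution that fixes functions of $y$. For such functions and $k\ge1$, we have $\langle f',(JR)^kf\rangle=\langle f',RJR\cdots JRf\rangle$, which is symmetric in $f$ and $f'$. Thus $P_2$ is self-adjoint. ∎

### A.2 Proof of Theorem 2

Constants $C$ do not depend on $c_0$ or $A$. We first take $c_0$ small and then $A$ large. A quantity is *negligible*, written $\mathrm{neg}$, if it is at most $e^{-cG^2}$ for a universal $c>0$. For large $A$ it stays negligible when multiplied by a fixed power of $d$, $M$, $t_0$, $1+1/\kappa$, $1/\varepsilon$, $G$ or $1/h$.

We have $G^4h^2\le c_0$ and $b_i^2\le\max\{1,2\log(1/\kappa)\}\le G^2$. The standard normal density is denoted $\varphi$.

The plan is to prove a Poincaré inequality for $P$ with a negligible defect. Lemmas 1 to 5 are preparatory, and Lemma 6 is the main estimate.

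**Lemma 1.** *On mean-zero functions of $y$, $I-K\succeq\lambda I$ with $\lambda=h^2/(4t_0)$.*

*Proof.* Let $F$ be smooth, bounded and Lipschitz, and put $f(x)=\mathbb E[F(y)\mid Ty=x]$. Given $x$, the excluded coordinates are independent with densities $\omega_i(t)=\kappa_ie^{(b_i^2-t^2)/2}$ on $(-b_i,b_i)$. These are strongly log-concave, so $\mathbb E\operatorname{Var}(F\mid x)\le\mathbb E|\nabla F|^2$.

Also $\int\omega_i^{-1}\le\kappa_i^{-1}\min(2b_i,4/b_i)\le3/\kappa_i$. Cauchy–Schwarz therefore gives

$$
\kappa_i\{f(x^{i\pm})-f(x)\}^2\le3\,\mathbb E[(\partial_iF)^2\mid x]\qquad\text{when }x_i=0 .
$$

For $x_i\neq0$ we have $\partial_if=\mathbb E[\partial_iF\mid x]$. Hence $\mathcal D(f)\le3\mathbb E|\nabla F|^2$, and $\mu$ has Poincaré constant $C_\mu\le1+3t_*\le3t_0$.

The $\chi^2$ contraction theorem of Chen et al. (2022) states that $K$ then has norm at most $(1+h^2/C_\mu)^{-1}$ on mean-zero functions. Its proof is by heat flow and needs no smoothness of $\mu$. ∎

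**Lemma 2.** *If $\|g\|_\infty\le G$, then $|S_i(t)-z_i-ht|\le Gh^2$ and $|S_i'(t)-h|\le CGh^2$.*

*Proof.* The map $\sigma=(S_i-z_i)/h$ takes $N(0,1)$ to a density proportional to $\varphi e^{-V}$, where $|V'|\le\eta:=Gh\le1$. This density lies between $N(-\eta,1)$ and $N(\eta,1)$ in the likelihood ratio order. So $|\sigma(t)-t|\le\eta$, and its hazard rate satisfies $H(t-\eta)\le\tilde H(t)\le H(t+\eta)$, where $H$ is the normal hazard rate.

Now $\sigma'(t)=H(t)/\tilde H(\sigma(t))$, and $(\log H)'(t)=H(t)-t\in(0,3]$ for $t\ge-2$. Thus $|\log\sigma'|\le6\eta$ for $t\ge0$. The case $t<0$ follows by reflection. ∎

Let $B_i=\{t:||t|-b_i|\le2hG\}$. Call the pair $(y,z)$ *good* if

$$
\|y-z\|_\infty\le hG,\quad\|\nabla U(Ty)\|_\infty\le G,\quad|\gamma(Ty)|\le s,\quad\#\{i:y_i\in B_i\}\le\min(s,h^{-3}).
$$

**Lemma 3.** *Under $\nu$, the probability of a bad pair is negligible.*

*Proof.* Let $p_i$ be the density of $y_i$ given $y_{-i}$. By (2), moving $x_i$ by $t$ increases $U$ by at most $t\,\partial_iU(x)+t^2/2$. Integrating over $t$ bounds the normalising constant of $p_i$ from below, and gives

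$$
p_i(y_i)\le\varphi(\partial_iU(Ty))\qquad\text{for }|y_i|\ge b_i .
\tag{5}
$$

Integrating over $x_i$ instead gives $\mathbb E[e^{-t\partial_iU}\mathbf 1_{x_i\ne0}]\le e^{t^2/2}$ for all real $t$. Hence

$$
\Pi(x_i\ne0,\ |\partial_iU|>t)\le2e^{-t^2/2}.
\tag{6}
$$

The conditional probability that $x_i=0$ is $p_i(b_i)/\kappa_i$. So $p_i(\pm b_i)\le\kappa_i$, and (5) gives $\Pi(x_i=0,|\partial_iU|>G)\le\varphi(G)/\kappa$. Together with (3) and Gaussian tails, this handles the first three conditions.

Let $a$ be the value of $\partial_iU$ at $x_i=0$. On $B_i$ we have $p_i\le Ce^{2hG|a|}\min\{\kappa_i,\varphi(a)\}$. This is at most $C\min(1,\kappa_i)$ if $|a|\le G$, and is negligible otherwise. Therefore, uniformly in $y_{-i}$,

$$
\mu(y_i\in B_i\mid y_{-i})\le ChG\min(1,\kappa_i)+\mathrm{neg}.
$$

Successive conditioning and a Chernoff bound show that the count is at most $C(hGs+G^2)$ except with negligible probability. For large $G$ this is less than $\min(s,h^{-3})$. ∎

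By Markov's inequality, outside a set of $z$ of negligible probability, the $\nu_z$-probability of a bad pair is negligible. Call such $z$ *good*. Divide the coordinates into near, outer and inner sets:

$$
\mathcal N=\{i:||z_i|-b_i|\le hG\},\quad\mathcal O=\{i:|z_i|>b_i+hG\},\quad\mathcal I=\{i:|z_i|<b_i-hG\}.
$$

For a good pair, $T_i'(y_i)=1$ on $\mathcal O$ and $T_i'(y_i)=0$ on $\mathcal I$, and

$$
|\mathcal N|\le h^{-3},\qquad|\mathcal N\cup\mathcal O|\le2s,\qquad|Ty-Tz|\le hG\sqrt{2s}.
\tag{7}
$$

Call $g$ *admissible* if $\|g\|_\infty\le G$ and $|g-\nabla U(Tz)|\le hG\sqrt{2s}$. If $(y,z)$ is good, then $\nabla U(Ty)$ is admissible. Since $g^0$ is the point of the cube nearest to $\nabla U(Tz)$, it is admissible for every good $z$.

**Lemma 4.** *Let $z$ be good and $g$ admissible. Let $\zeta,\xi$ be independent $N(0,I)$ vectors, and put $\varrho=e^{-W}/\mathbb Ee^{-W}$. Then $\mathbb E\varrho^2\le2$ and $\mathbb E\varrho^{-1}\le2$. Both $\mathbb P(\varrho>e)$ and $\mathbb E(\xi\cdot\nabla W-1)_+^2$ are negligible.*

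*Proof.* Lemma 2 gives $|TS\zeta-Tz|\le h\,q(\zeta)$, where

$$
q^2=\sum_{i\notin\mathcal I}(|\zeta_i|+1)^2+\sum_{i\in\mathcal I}(|\zeta_i|+1-G)_+^2 .
$$

The function $q$ is $1$-Lipschitz and $\mathbb Eq^2\le9s$. So $q_+=(q-3\sqrt s)_+$ satisfies $\mathbb P(q_+>t)\le e^{-t^2/2}$, and

$$
|\nabla W|\le2h\,(hq+hG\sqrt{2s})\le Cc_0G^{-1}(1+q_+/G^3).
$$

Thus $|\nabla W|\le1/G$ except with negligible probability. Since $\xi\cdot\nabla W\sim N(0,|\nabla W|^2)$ given $\zeta$, the last claim follows.

The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb Ee^{t(W-\mathbb EW)}\le\mathbb Ee^{\pi^2t^2|\nabla W|^2/8}$. At $t=\pm G^2$ the right side is at most $e^{G^2/4}$. Markov's inequality makes $\mathbb P(|W-\mathbb EW|>1)$ negligible, and Jensen's inequality gives $\mathbb Ee^{t(W-\mathbb EW)}\le e^{|t|/4}$ for $|t|\le G^2$. The other claims follow, using $\varrho\le e^{-(W-\mathbb EW)}$. ∎

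By Cauchy–Schwarz, $\nu_z$ and $\rho_{z,g}$ have the same negligible events, and

$$
\|F\|_{L^p(\nu_z)}\le2\|F\|_{L^{2p}(\rho_{z,g})}.
\tag{8}
$$

In particular, for good $z$ the pair $(\tilde y,z)$ is good except with negligible probability. In that case $g=\nabla U(T\tilde y)$ is admissible.

**Lemma 5.** *If $f$ is a function of $y$ with $|f|\le1$, then $\|f-\mathsf Zf\|^2\le C\langle f,(I-P_1)f\rangle+\mathrm{neg}$.*

*Proof.* Take $z$ good and $g$ admissible. A quarter-turn without events moves $\zeta$ to $\xi$. This has probability $e^{-\Lambda}$, where $\Lambda(\zeta,\xi)$ is the integrated rate along the rotation. With $\zeta,\xi$ independent $N(0,I)$, the Dirichlet form of the turn is therefore at least

$$
\tfrac12\mathbb E\big[\{f(S\zeta)-f(S\xi)\}^2\varrho(\zeta)e^{-\Lambda}\big].
$$

The variance of $f$ under $\nu_z$ is the same expression with $\varrho(\xi)$ in place of $e^{-\Lambda}$. Rotation preserves the law of $(\zeta,\xi)$, so $\mathbb E(\Lambda-\pi/2)_+$ is negligible by Lemma 4. Hence $\varrho(\xi)\le e^3e^{-\Lambda}$ outside an event that is negligible, also after weighting by $\varrho(\zeta)\varrho(\xi)$. Average over $g$ and $z$. ∎

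**Lemma 6.** *Let $u$ be a bounded function of $y$, and put $v=u-\mathsf Zu$. Then*

$$
\|(I+R)v\|^2+\|(I+J)v\|^2\le C\{\|(I-K)u\|^2+\tau^2\|v\|^2\}+\mathrm{neg}\,\|u\|_\infty^2 .
$$

*Proof.* Assume $\|u\|_\infty\le1$. Put

$$
\bar u=\mathsf Zu,\qquad w(z)=\nabla\bar u=h^{-2}\operatorname{Cov}(u,y\mid z),\qquad r=v-w\cdot(y-\mathsf Zy).
$$

Since $|w|\le2h^{-2}\mathsf Z|y-z|$, each fixed $L^p$ norm of $w$ is $O(\sqrt d/h)$. By (8), the same bound holds pointwise for good $z$. Hölder's inequality then makes the contribution of bad $z$ negligible in every estimate below. Write $w_{\mathcal N}$ for the restriction of $w$ to $\mathcal N$, and define

$$
\Xi=G^2h^4\|w\|^2+Gh^3\|w_{\mathcal N}\|^2 .
$$

*Step 1: a discrete Bochner identity.* Given $y$, expand $\bar u(z)$ in Hermite polynomials of $(z-y)/h$. Let $a_k$ be the squared norm of the component of degree $k$, and put $\Delta=\sum_{k\ge2}(k-1)a_k$. The function $\bar w=\mathsf Yw=\nabla Ku$ is smooth, with $|\bar w|\le1/h$. The expansion gives

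$$
h^2\|w\|^2=\|\bar u-Ku\|^2+\Delta,\qquad h^2\|w-\bar w\|^2\le2\Delta,\qquad h^4\sum_{i,j}\|\partial_j\bar w_i\|^2=2a_2\le2\Delta .
\tag{9}
$$

The operator $J$ multiplies the component of degree $k$ by $(-1)^k$, so

$$
\|(I+J)v\|^2\le4\|(I-K)u\|^2+4\Delta .
\tag{10}
$$

Since $\mathsf Y$ and $\mathsf Z$ are orthogonal projections, $\|v\|^2-\|\bar u-Ku\|^2=\|(I-K)u\|^2$. In particular $h^2\|w\|^2\le\|v\|^2+\Delta$. Also

$$
\mathsf Zr^2=\operatorname{Var}(u\mid z)-2h^2|w|^2+\operatorname{Var}(w\cdot y\mid z).
$$

Combining these identities gives

$$
\|r\|^2+\Delta=\|(I-K)u\|^2+\mathbb E\big[\operatorname{Var}(w\cdot y\mid z)-h^2|w|^2\big].
\tag{11}
$$

*Step 2: fluctuations of the gradient.* Fix a good $z$. Let $m$ be the mean of $\nabla U(Ty)$ under $\rho_{z,g^0}$, and put $E(y)=\nabla U(Ty)-m$. By Lemma 2, Gaussian concentration and (8), we have $\|a\cdot E\|_{L^4}\le Ch|a|$ for every vector $a$, under both $\rho_{z,g^0}$ and $\nu_z$. As $\|\nabla U\|_\infty\le G$ on good pairs, this also gives $\|m\|_\infty\le2G$.

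Let $y\sim\nu_z$, and let $y'$ be either $y$ or $\tilde y$. Then

$$
\mathbb E\Big[\Big(\sum_iw_iT_i'(y_i)E_i(y')\Big)^2\,\Big|\,z\Big]\le C\big(h^2|w|^2+h^{-1}|w_{\mathcal N}|^2\big).
\tag{12}
$$

Indeed, when $(y,z)$ is good, the sum has absolute value at most $|w_{\mathcal O}\cdot E|+|w_{\mathcal N}||E_{\mathcal N}|$, and (7) gives $\mathbb E|E_{\mathcal N}|^2\le C/h$. Bad pairs contribute at most $\mathrm{neg}\,|w|^2\le h^2|w|^2$.

*Step 3: the curvature term.* Under $\nu_z$, integration by parts gives $\mathbb E[\{h^{-2}w\cdot(y-z)+\partial_w\Phi\}F]=\mathbb E\,\partial_wF$. Apply this with $F=1$, $F=w\cdot y$ and $F=\partial_w\Phi$ to obtain

$$
\operatorname{Var}(w\cdot y\mid z)-h^2|w|^2=h^4\big\{\operatorname{Var}(\partial_w\Phi\mid z)-\mathbb E[\partial_w^2\Phi\mid z]\big\}.
$$

Here $\partial_w^2\Phi$ is a distributional derivative, which includes surface terms on $\{y_i=\pm b_i\}$.

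To bound the variance, write

$$
\partial_w\Phi=\sum_iw_i(T_i'm_i+\psi_i')+\sum_iw_iT_i'E_i .
$$

Under $\rho_{z,g^0}$, the terms of the first sum are independent and bounded by $2G|w_i|$. So (8) and (12) give $\operatorname{Var}(\partial_w\Phi\mid z)\le C(G^2|w|^2+h^{-1}|w_{\mathcal N}|^2)$.

Off the surfaces we have $\partial_w^2\Phi\ge-|w|^2$. Across $y_i=\pm b_i$, only $\partial_i\Phi$ jumps, and it does so by at most $|\partial_iU|+b_i$. Hence

$$
-\mathbb E[\partial_w^2\Phi\mid z]\le|w|^2+\sum_iw_i^2\sum_\pm\int_{y_i=\pm b_i}(|\partial_iU|+b_i)\,\nu_z(y)\,dy_{-i}.
$$

Consider the part of a surface where $|\partial_iU|\le G$ and $|y_i-z_i|\le hG$. It is empty unless $i\in\mathcal N$. On it, the density of $y_i$ given $(y_{-i},z)$ is at most $C/h$, because that density falls by at most a constant factor over distance $h$ in the direction of $z_i$. So this part of the integral is at most $CGh^{-1}\mathbf 1_{i\in\mathcal N}$.

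By (5), the rest of the integral has expectation over $z$ at most

$$
\sup_a\,(|a|+G)\,\varphi(a)\,\big(\mathbf 1_{|a|>G}+2e^{-G^2/2}\big),
$$

which is negligible. Substituting into (11) yields

$$
\|r\|^2+\Delta\le\|(I-K)u\|^2+C\,\Xi+\mathrm{neg}.
\tag{13}
$$

*Step 4: a trace inequality.* If $i\in\mathcal N$ and $|y_i-z_i|\le hG$, then $y_i\in B_i$. Therefore

$$
\|w_{\mathcal N}\|^2\le2\|w-\bar w\|^2+2\sum_i\mathbb E[\mathbf 1_{B_i}(y_i)\,\bar w_i^2]+\mathrm{neg}.
$$

Let $\chi_i(t)\le8hG$ be the length of $B_i\cap(-\infty,t]$. Integration by parts under $\mu$ gives

$$
\mathbb E[\mathbf 1_{B_i}\bar w_i^2]=\mathbb E\big[\chi_i\,(\bar w_i^2\,\partial_i\Phi-2\bar w_i\,\partial_i\bar w_i)\big].
$$

By (6), the set where $|\partial_i\Phi|>G$ contributes a negligible amount. Sum over $i$, and use Cauchy–Schwarz and (9):

$$
Gh^3\|w_{\mathcal N}\|^2\le C\big(Gh\Delta+G^3h^4\|w\|^2+G^2h^2\|w\|\sqrt\Delta\big)+\mathrm{neg}.
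$$

Recall that $h^2\|w\|^2\le\|v\|^2+\Delta$ and $\tau^2=G^4h^2\le c_0$. For every $\eta>0$ we obtain

$$
\Xi\le(\eta+CGh+C_\eta c_0)\Delta+C_\eta\tau^2\|v\|^2+\mathrm{neg}.
$$

Choose $\eta$ small and then $c_0$ small, so that the term in $\Delta$ can be absorbed in (13). This gives

$$
\|r\|^2+\Delta+\Xi\le C\{\|(I-K)u\|^2+\tau^2\|v\|^2\}+\mathrm{neg}.
\tag{14}
$$

Together with (10), this proves the bound for $J$.

*Step 5: the half-turn.* Fix a good $z$ and a good pair $(\tilde y,z)$, and let $R_g$ be the half-turn with $g=\nabla U(T\tilde y)$. The quantity $w\cdot(\zeta_t\cos t-\xi_t\sin t)$ is constant between events. Its total change over $[0,\pi]$ is $-w\cdot(\zeta_0+\zeta_\pi)$. With $n=\nabla W/|\nabla W|$, the product of its jump size and the event rate is

$$
2\sin t\,(\xi_t\cdot n)_+^2\;w\cdot\nabla W .
$$

Take the conditional expectation given $\zeta_0$ and use stationarity. This gives

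$$
\|(I+R_g)(w\cdot\zeta)\|_{L^2(\nu_z)}\le C\|w\cdot\nabla W\|_{L^2(\nu_z)}.
$$

By Lemma 2,

$$
w\cdot\nabla W=h\sum_iw_iT_i'(y_i)\{E_i(y)-E_i(\tilde y)\}+O\big(Gh^2|w|\,|Ty-T\tilde y|\big).
$$

When $(y,z)$ is good, (7) shows that the remainder is $O(G^2h^3\sqrt s\,|w|)=O(h|w|)$. By (12), the mean square of $w\cdot\nabla W$, over $y$ and over good $\tilde y$, is at most $C(h^2|w|^2+h|w_{\mathcal N}|^2)$.

Next, $w\cdot y-h\,w\cdot\zeta$ is $CGh^2|w|$-Lipschitz in $\zeta$. By (8), its variance under $\nu_z$ is at most $CG^2h^4|w|^2$. Finally, $R_g$ is a contraction that preserves means, and bad $\tilde y$ have negligible probability. These facts give

$$
\|(I+R)\{w\cdot(y-\mathsf Zy)\}\|^2\le C\,\Xi+\mathrm{neg}.
$$

Since $\|(I+R)r\|\le2\|r\|$, the bound for $R$ follows from (14). ∎

*Completion of the proof.* We use a test-function argument in the spirit of Dolbeault et al. (2015). Let $f$ be a mean-zero function of $y$ with $|f|\le1$. The definition of $\hat f$ gives $JR\hat f-\hat f=\tau(\hat f-f)$. As $JR$ is a contraction, $\langle\hat f,f-\hat f\rangle\ge0$. It follows that $P_2\succeq0$ and

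$$
\|f-\hat f\|^2\le\langle f,(I-P_2)f\rangle .
\tag{15}
$$

Take $u=(\lambda+I-K)^{-1}f$ and $v=u-\mathsf Zu$. The Neumann series gives $\|u\|_\infty\le1/\lambda$. Lemma 1 and the spectral theorem give

$$
2\langle f,(I-K)u\rangle\ge\|f\|^2,\qquad\|(I-K)u\|\le\|f\|,\qquad\tau^2\|v\|^2\le\frac{\tau^2}{4\lambda}\|f\|^2=t_0G^4\|f\|^2 .
$$

Put $\alpha=(I+R)v$ and $\beta=(I+J)v$. Pair the identity $(R-J)\hat f=\tau J(\hat f-f)$ with $v$, and use $\mathsf Z\alpha=0$:

$$
\langle f,\beta\rangle=\langle f-\mathsf Zf,\alpha\rangle+\langle\hat f-f,\ \alpha-\beta-\tau Jv\rangle .
$$

The left side equals $2\langle f,(I-K)u\rangle\ge\|f\|^2$. Bound the right side using Lemmas 5 and 6 and (15). The result is

$$
\|f\|^2\le Ct_0G^4\langle f,(I-P)f\rangle+\mathrm{neg}.
$$

Since $P\succeq-I/2$, we have $I-P^2\succeq(I-P)/2$. Applying the last display to $f,Pf,P^2f,\dots$ gives

$$
\|P^Nf\|^2\le e^{-N/(Ct_0G^4)}+\mathrm{neg},
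$$

which is negligible. The initial law of $y$ has a density $f_0\le M$ with respect to $\mu$. Taking $f=(f_0-1)/M$ proves the claim for the exact sampler.

Now couple the capped and exact samplers until the exact one has an event from the excess rate $(\xi\cdot\nabla W-1)_+$. At stationarity, Lemmas 3 and 4 show that this has negligible probability in any one turn. The number of turns is independent of the path, with mean at most $N/\tau$, and the warm start costs a further factor $M$. So the two samplers agree except with negligible probability.

Finally, the number of gradient evaluations is built from independent geometric and Poisson counts. By Chernoff bounds it exceeds $CN/\tau$ with probability at most $e^{-N}$. Since $1/\tau=s^{1/4}/(\sqrt{c_0}\,G)$, the theorem follows. ∎

### A.3 Proof of Proposition 1

By the definition of $t_{\rm Gibbs}$, it suffices to treat each one-dimensional conditional law. Such a law has the form $p\,\delta_0+(1-p)\,\omega(t)dt$, where $-(\log\omega)''\ge m$ and $p\kappa_i=(1-p)\omega(0)$. By symmetry, assume that the mode $t_1$ of $\omega$ is non-negative. Write

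$$
f=f(0)+f_c+j_+\mathbf 1_{t>0}+j_-\mathbf 1_{t<0},
$$

with $f_c$ continuous and $f_c(0)=0$.

Let $\Theta(t)$ be the $\omega$-mass beyond $t$, on the side away from zero. On $[0,t_1]$ we have $\omega(t)\ge\omega(0)e^{mt^2/2}$. Elsewhere $\Theta\le C\omega/\sqrt m$. By Cauchy–Schwarz,

$$
(\mathbb E_\omega f_c)^2\le\mathbb E_\omega(f')^2\int\frac{\Theta^2}{\omega}\le C\,\mathbb E_\omega(f')^2\Big(\frac1{\omega(0)\sqrt m}+\frac1m\Big).
$$

The variance of $f_c$ is $(1-p)\operatorname{Var}_\omega f_c+p(1-p)(\mathbb E_\omega f_c)^2$. Using $\operatorname{Var}_\omega f_c\le\mathbb E_\omega(f')^2/m$ and $p/\omega(0)\le1/\kappa_i$, we get

$$
\operatorname{Var}f_c\le C\Big(\frac1m+\frac1{\kappa_i\sqrt m}\Big)(1-p)\,\mathbb E_\omega(f')^2 .
$$

Each of the two indicators has variance at most $\mathbb P(t\le0)\le p\kappa_i(1/\kappa_i+C/\sqrt m)$. As $m\le1$, adding the three contributions gives the claim. ∎

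### A.4 Proof of Theorem 3

The notation here is independent of that in Section A.2.

*The hard posteriors.* Fix smooth functions $\chi,\beta:\mathbb R\to[0,1]$ as follows. Let $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $\beta=1$ on $[1,2]$ and $\beta=0$ outside $(0,3)$. Put $\omega=1-\chi$, and set

$$
\vartheta=\sqrt{\log d},\qquad\lambda=c_1/\vartheta^2,\qquad q=\max(\kappa,d^{-1/2}),\qquad n=qd,\qquad L=C_1n,
$$

where $c_1$ is small and $C_1\ge2$ is large. Choose $a>0$ so that the $N(a,1/0.99)$ density at zero equals $\kappa$. Since $\kappa\le1/10$, we have $a\ge1$. For $\Gamma\subset\{1,\dots,d\}$ define

$$
m(x)=\sum_{i=1}^d\beta(\vartheta x_i),\qquad F(x)=\sum_{i\in\Gamma}\chi(\vartheta x_i),
$$

$$
U_\Gamma(x)=\frac{0.99}2\sum_i(x_i-a)^2-\lambda\,\omega\Big(\frac{m(x)}L\Big)F(x).
$$

Let $\Pi_\Gamma$ be the corresponding posterior. We first check that it has the required properties whenever $|\Gamma|\le2n$.

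*The Hessian.* As $\beta\ge0$ has bounded second derivative, $(\beta')^2\le C\beta$. Hence $|\nabla m|^2\le C\vartheta^2m$. So $\omega(m/L)$ has gradient of norm at most $C\vartheta/\sqrt L$ and Hessian of norm at most $C\vartheta^2/L$. We also have $F\le L$, $|\nabla F|\le C\vartheta\sqrt L$ and $\|\nabla^2F\|_{\rm op}\le C\vartheta^2$. The last term of $U_\Gamma$ therefore has Hessian of norm at most $Cc_1\le0.01$.

*Closeness to a product.* Replacing $\omega$ by $1$ gives a product measure $\Pi_\Gamma^0$. Its factors are

$$
P_0=\tfrac12\delta_0+\tfrac12N(a,1/0.99)\quad(i\notin\Gamma),\qquad P_1\propto e^{\lambda\chi(\vartheta t)}P_0\quad(i\in\Gamma).
$$

Both give mass at most $Cq$ to $(0,3/\vartheta)$. Indeed, on that interval the normal density is at most $\kappa e^{3a/\vartheta}\le C\kappa$ if $a\le10\vartheta$, and is at most $1/d$ otherwise. For large $C_1$, a Chernoff bound gives $\Pi^0_\Gamma(m>L)\le e^{-n}$.

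Now $\Pi_\Gamma$ is obtained by reweighting $\Pi^0_\Gamma$ by a function that takes values in $[0,1]$ and equals one on $\{m\le L\}$. Their total variation distance is thus at most $e^{-n}\le e^{-\sqrt d}$.

*The Gibbs sampler.* Write $\beta_i=\beta(\vartheta x_i)$, and let $m_{-i}$ and $F_{-i}$ omit the $i$th term. Up to a constant, the conditional log-density of $x_i$ with respect to $P_0$ is

$$
\lambda\Big\{\omega\Big(\frac{m_{-i}+\beta_i}L\Big)-\omega\Big(\frac{m_{-i}}L\Big)\Big\}F_{-i}+\lambda\,\mathbf 1_{i\in\Gamma}\,\omega\Big(\frac{m_{-i}+\beta_i}L\Big)\chi(\vartheta x_i).
$$

This is bounded by $C\lambda$, so the conditional mean of $\beta_i$ is at most $Cq$. Changing one other coordinate changes the expression by at most $C\lambda(\beta_i+\mathbf 1_{i\in\Gamma})/L$. It therefore changes the conditional law by at most $C\lambda(q+\mathbf 1_{i\in\Gamma})/L$ in total variation.

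The sum of these bounds over $i$ is at most $C\lambda\le1/2$. By path coupling (Bubley and Dyer, 1997), one Gibbs update contracts expected Hamming distance by a factor $1-1/(2d)$. The chain is then uniformly ergodic at this rate, and reversibility gives $t_{\rm Gibbs}\le2$. Hence $\Pi_\Gamma\in\mathcal C(d,\kappa)$.

*What a query reveals.* If $m(x)\ge2L$, then $U_\Gamma$ and its derivatives at $x$ do not depend on $\Gamma$. Otherwise they are determined by two items:

- the bits $\mathbf 1_{i\in\Gamma}$ for the fewer than $2L$ indices with $1<\vartheta x_i<2$;
- the integer $\#\{i\in\Gamma:\vartheta x_i\ge2\}\in\{0,\dots,d\}$.

We may suppose that the algorithm is given these items directly.

*A correct output is correlated with $\Gamma$.* Put each index in $\Gamma$ independently with probability $q$. Start the algorithm from $X^0\sim\Pi^0_\Gamma$, and let $X$ be its output. Given $X^0$, the bits of $\Gamma$ are independent, with probabilities $q_i=q_i(X_i^0)\in[q/2,2q]$. Define

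$$
D=\sum_i(\mathbf 1_{i\in\Gamma}-q_i)\,\chi(\vartheta X_i).
$$

Fix $\Gamma$ with $|\Gamma|\le2n$, and functions $f_1,f_2$ with values in $[0,1]$. Both $\Pi_\Gamma$ and $(1+f_1-\Pi_\Gamma f_1)\Pi_\Gamma$ are $2$-warm. Apply the algorithm's guarantee to each of them, and then replace $\Pi_\Gamma$ by $\Pi^0_\Gamma$. This gives

$$
\mathbb E[f_1(X^0)f_2(X)\mid\Gamma]=\Pi^0_\Gamma f_1\cdot\Pi^0_\Gamma f_2+O(1/d).
$$

Also $\mathbb P(|\Gamma|>2n)\le e^{-n/3}$.

Let $p_j$ be the mean of $\chi(\vartheta t)$ under $P_j$. Under $P_0$ this variable takes each of the values $0$ and $1$ with probability at least $1/4$, so $p_1-p_0\ge c\lambda$. For large $d$ and a universal $c_2\in(0,1)$, it follows that

$$
\mathbb ED=(p_1-p_0)\sum_i\mathbb E[q_i(1-q_i)]+O(1)\ge c_2\lambda n .
\tag{16}
$$

*Few queries give little correlation.* Condition on $X^0$ and on the algorithm's internal randomness. For $k\in\{0,\dots,d\}^Q$, run the algorithm with the entries of $k$ in place of the integer answers, and call the resulting statistic $D_k$. If the answers are inconsistent, let it stop with an arbitrary output. One sequence $k$ is correct, so $e^{\theta D}\le\sum_ke^{\theta D_k}$.

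For fixed $k$, the run reads at most $2LQ$ bits of $\Gamma$, and its output depends on no others. Thus $D_k$ is at most the number of ones read, plus the sum of $(\mathbf 1_{i\in\Gamma}-q_i)\chi(\vartheta X_i)$ over unread indices. Take $0<\theta\le1$. Each bit that is read contributes a factor at most $e^{4q\theta}$ to the moment generating function, and each unread bit contributes at most $e^{2q\theta^2}$. Hence

$$
\mathbb Ee^{\theta D}\le(d+1)^Q\exp(8qLQ\theta+2n\theta^2).
$$

By Jensen's inequality,

$$
\mathbb ED\le\frac{Q\log(d+1)}\theta+8qLQ+2n\theta .
$$

Choose $\theta=c_2\lambda/4$ and compare with (16). We obtain

$$
Q\ge c\,\min\Big(\frac{\lambda^2n}{\log d},\ \frac\lambda q\Big).
$$

Since $n\ge1/q=\min(1/\kappa,\sqrt d)$ and $\lambda=c_1/\log d$, the theorem follows. ∎
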